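# The Price of Euclidean Projections in Low-Rank Online Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online eXp-concave Optimization (OXO), Online Newton Step (ONS) adapts to the intrinsic dimension of the gradients. If they lie in an $r$-dimensional subspace up to a total squared error $\tau^2$, its regret is $\tilde O(r+\tau)$ in any ambient dimension. LightONS (Wang, Zhao and Zhou, 2026) replaces the Mahalanobis projection onto the domain by one Euclidean projection per round, and it keeps the worst-case regret of ONS. This paper shows that no deterministic method of this kind can keep the low-rank guarantee. With $m\le r$ Euclidean projections per round, the deterministic minimax regret is $\tilde\Theta(r^2/m+\tau\sqrt{r/m})$ once the horizon and the gradient bound are polynomially large. The second term is necessary even when the diameter, the gradient bound and the exp-concavity parameter are all constants. In particular, there are least-squares problems on which ONS has regret $\tilde O(T^{1/4})$, while one Euclidean projection per round forces $\Omega(T^{3/8})$. For LightONS itself the gap is exponential: it and its sketched variant can suffer regret $\Omega(\sqrt T)$ on rank-one losses, where ONS has $O(\log T)$.

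## 1 Introduction

Exp-concave losses, such as the squared and logistic losses on bounded sets, can be learned online with logarithmic regret. ONS (Hazan et al., 2007) achieves $O(d\log T)$ in dimension $d$, and its analysis gives more than this. The regret is governed by a log-determinant of the gradient outer products, so $d$ can be replaced by an effective rank. Sketched and kernelized Newton methods rely on this property (Luo et al., 2016; Calandriello et al., 2017). It matters most when $d>\sqrt T$, where the bound $d\log T$ is worse than that of gradient descent.

The expensive step of ONS is a Mahalanobis projection onto the domain. OQNS (Mhammedi and Gatmiry, 2023), LightONS (Wang et al., 2026) and Normalized ONS (Bai et al., 2026) avoid it. Each touches the domain through one Euclidean projection per round and has regret $O(d\log T)$. Wang et al. also propose LightONS.Sketch, whose bound has the same form as that of Luo et al.

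However, the two sketching bounds involve different matrices. Luo et al. use the spectrum of the true gradients. Wang et al. use the spectrum of *surrogate* gradients, which contain normal vectors of the domain and may have high rank. We ask whether a better analysis, or a better algorithm, can recover the true spectrum with one Euclidean projection per round.

**Related work.** Two lines of research are relevant.

*(i) Projection-efficient OXO.* LightONS and Normalized ONS use the domain conversion of Cutkosky and Orabona (2018) and Cutkosky (2020). The log-determinant bound of Bai et al. is also stated for surrogate gradients. Garber and Kretzu (2023) exploit low rank with a linear optimization oracle, at regret of order $T^{2/3}$.

*(ii) Oracle lower bounds.* The closest results are those of Sinha (2026), Aggarwal (2026) and Weibel et al. (2026), who prove lower bounds of order $T^{3/4}$ for convex losses with a linear optimization oracle. Those bounds do not extend to Euclidean projections, with which gradient descent already achieves $\sqrt T$. We use the resisting-oracle method of Nemirovski and Yudin (1983), which Woodworth and Srebro (2016) applied to proximal oracles. We also use the fact that sparse points of a simplex are far from its center (see Jaggi, 2013). We know of no earlier regret separation between Euclidean and Mahalanobis projections.

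**Table 1.** Regret for gradients of rank $r$ with tail $\tau^2$, omitting logarithms. The last row holds in the range of Corollary 2(b).

| Learner | Projections onto the domain per round | Regret |
|---|---|---|
| ONS | 1 Mahalanobis | $\lesssim r+\tau$ |
| LightONS, LightONS.Sketch (Theorem 3) | 1 Euclidean | $\gtrsim\sqrt T$, even for $r=1$, $\tau=0$ |
| Algorithm 1 (Theorem 2) | $m\le r$ Euclidean | $\lesssim r^2/m+\tau\sqrt{r/m}$ |
| Every deterministic learner (Theorem 1) | $m\le r$ Euclidean | $\gtrsim r^2/m+\tau\sqrt{r/m}$ |

**Contributions.**

- **A lower bound for all deterministic learners.** It allows unlimited time and memory, and queries of any norm. The main new ingredient is a polytope on which each exact Euclidean projection uncovers only one vertex.
- **A matching algorithm.** A blocked and sketched ONS attains the lower bound up to logarithms. Hence $\tilde\Theta(r)$ Euclidean projections per round are necessary and sufficient to recover the guarantee of ONS.
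- **A rank-one example for LightONS.** Its regret can be $\Omega(\sqrt T)$ for every preconditioner coefficient $\epsilon\ge1$. Algorithm 1 has polylogarithmic regret on rank-one losses with the same projection budget.

**Outline.** Section 2 sets up the model. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 the example. Section 6 lists what remains open. The appendices contain the proofs.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathcal B$ for the unit ball, and $[a]_+=\max\{a,0\}$. The $i$-th largest eigenvalue of $M$ is $\lambda_i(M)$, and $\|x\|_A^2=x^\top Ax$. The projections onto $\mathcal X$ in the norms $\|\cdot\|$ and $\|\cdot\|_A$ are $\Pi_{\mathcal X}$ and $\Pi^A_{\mathcal X}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(4GT)$, and never hide a dependence on $d$.

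### 2.1 Problem Setting

In round $t$ the learner plays $x_t\in\mathcal X\subseteq\mathbb R^d$ and then sees $f_t$. Its regret is
$$\mathrm{Reg}_T=\max_{u\in\mathcal X}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
Let $\mathcal C(r,\tau,G)$ be the class of instances, in all dimensions, that satisfy the following assumptions.

**Assumption 1 (bounded domain).** $\mathcal X$ is compact and convex, and $0\in\mathcal X\subseteq\mathcal B$.

**Assumption 2 (exp-concave losses).** Each $f_t$ is differentiable and $1$-exp-concave on $\mathcal X$. For all $x,u\in\mathcal X$, we have $\|\nabla f_t(x)\|\le G$ and $|\nabla f_t(x)^\top(x-u)|\le1$.

**Assumption 3 (approximately low rank).** There is a subspace $V$ of dimension at most $r$ with $\sum_t\sup_{x\in\mathcal X}\|P\nabla f_t(x)\|^2\le\tau^2$, where $P$ is the orthogonal projector onto $V^\perp$.

For $G=1/2$, the last condition of Assumption 2 is automatic. This is the setting of Wang et al. with $D=2$, $\alpha=1$ and curvature parameter $\gamma_0=1/2$. Larger $G$ covers problems in which predictions, rather than norms, are bounded by a constant, as in Luo et al. In both cases, concavity of $e^{-f_t}$ gives
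$$f_t(x)-f_t(u)\le\log(1+a)\le a-a^2/4,\qquad a=\nabla f_t(x)^\top(x-u).\tag{1}$$

An **$m$-projection learner** is a deterministic algorithm that knows $d,T,r,\tau,G$ and accesses $\mathcal X$ only through calls to $\Pi_{\mathcal X}$. For every $t$, it makes at most $mt$ calls before playing $x_t$. All other computation is free, including Mahalanobis projections onto balls. LightONS, LightONS.Sketch and Normalized ONS are $1$-projection learners.

### 2.2 Known Guarantees

**Proposition 1 (Hazan et al., 2007).** *Let $\tau\ge1$. On $\mathcal C(r,\tau,G)$, ONS with curvature parameter $1/2$ and $A_0=\tau I$ satisfies*
$$\mathrm{Reg}_T\le\log\det\Big(I+\frac1\tau\sum_t\nabla f_t(x_t)\nabla f_t(x_t)^\top\Big)+\frac\tau4\le r\log(1+G^2T)+\frac{5\tau}4 .$$

The first inequality is their analysis applied to (1). The second holds because the eigenvalues of the sum after the $r$-th add up to at most $\tau^2$.

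LightONS keeps an auxiliary point $y_t$, with $y_1=0$, and plays $x_t=\Pi_{\mathcal X}[y_t]$. Take $G=1/2$ and a deferral coefficient in $(1,3]$, which includes the recommended value $2$. As long as the new point stays in $\mathcal B$, the update is
$$\nabla_t=\nabla f_t(x_t)+\frac{[-\nabla f_t(x_t)^\top(y_t-x_t)]_+}{\|y_t-x_t\|^2}(y_t-x_t),\qquad y_{t+1}=y_t-2A_t^{-1}\nabla_t.\tag{2}$$
The correction is zero when $y_t=x_t$, and $A_t=\epsilon I+\sum_{s\le t}\nabla_s\nabla_s^\top$. LightONS.Sketch replaces this sum by a Frequent Directions sketch of size $d'$ (Ghashami et al., 2016).

**Proposition 2 (Theorem 4 of Wang et al., 2026, with $d'=2r$).** *Under Assumptions 1 and 2 with $G=1/2$, LightONS.Sketch satisfies*
$$\mathrm{Reg}_T\le4r\log\Big(1+\frac{T}{16r\epsilon}\Big)+\frac\epsilon4+\frac4\epsilon\sum_{i>r}\lambda_i\Big(\sum_t\nabla_t\nabla_t^\top\Big).$$

If $\nabla_t$ could be replaced here by $\nabla f_t(x_t)$, the choice $\epsilon=\tau$ would match Proposition 1 up to a constant. Our results are consistent with Proposition 2, but they rule out this replacement.

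In Sections 3 and 4, $r$ and $m$ are integers, and we use the conventions
$$8\le r\le T,\qquad m\ge1,\qquad G\ge\tfrac12,\qquad1\le\tau\le G\sqrt T,\qquad n=\min\{r,\;G\sqrt T/\tau\}.$$

## 3 Our Lower Bound

The hard domain is the convex hull of a chain of labeled vertices. The losses reward progress along the chain and penalize an uneven mixture of labels. Recent vertices carry too few labels, and older vertices have made too little progress. Section 3.1 builds the domain, and Section 3.2 builds the losses.

### 3.1 One Vertex per Projection

A Euclidean projection can return a mixture of many vertices. For example, projecting the origin onto the standard simplex returns its center. The construction has to prevent this for every query.

Fix integers $K,N\ge1$, and let $\delta=1/\sqrt{5N}$ and $d=4K+2N$. We call the first $4K$ basis vectors $e_1,\dots,e_{4K}$ *labels*. Set $v_0=0$. For $j=1,\dots,N$, the adversary answers the $j$-th query $y_j$ as follows.

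1. Choose a unit vector $h_j$ orthogonal to the labels, to $h_1,\dots,h_{j-1}$ and to $y_1,\dots,y_j$.
2. For each $\ell\le4K$, define
$$v_j^{\ell}=\delta\Big(e_\ell+h_j+2\sum_{i<j}h_i\Big),\qquad\mathcal X_j^{\ell}=\mathrm{conv}\{v_0,\dots,v_{j-1},v_j^{\ell}\}.$$
3. Choose $\ell_j$ to minimize $\mathrm{dist}(y_j,\mathcal X_j^\ell)$. Set $v_j=v_j^{\ell_j}$ and $\mathcal X_j=\mathcal X_j^{\ell_j}$, and return $\Pi_{\mathcal X_j}[y_j]$.

After $N$ queries, the comparator and the domain are
$$u=v_{N+1}=\delta\Big(\frac1{4K}\sum_{\ell=1}^{4K}e_\ell+2\sum_{i=1}^Nh_i\Big),\qquad\mathcal X=\mathrm{conv}\{v_0,\dots,v_{N+1}\}.$$
Every $v_i$ has squared norm at most $5N\delta^2=1$, so Assumption 1 holds. The next lemma says that all answers are exact projections onto this one domain. It is proved in Appendix B.1.

**Lemma 1.** *For every $j\le N$, we have $\Pi_{\mathcal X}[y_j]=\Pi_{\mathcal X_j}[y_j]$.*

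Moving weight from $v_j$ to later vertices can diversify the labels. It also increases the $h_j$-coordinate, on which the query vanishes. The coefficient $2$ makes this cost exceed the gain.

### 3.2 From Hidden Vertices to Regret

The adversary first makes $K$ dummy queries at $0$. Whenever the learner plays $x_t$, the adversary treats $x_t$ as one more query. Let $j$ be the index of that query, and let $p=\lfloor j/K\rfloor\ge1$.

Call $v_i$ *recent* if $(p-1)K<i\le j$. There are fewer than $2K$ recent vertices. We can therefore choose a vector $s_t$ in the span of the labels, with $2K$ entries $+1$ and $2K$ entries $-1$, that equals $+1$ on every recent label. For a scale $0<\beta\le1/(12\delta)$, the loss is
$$f_t(x)=\tfrac14(1+a_t^\top x)^2,\qquad a_t=\beta\Big(s_t-\frac1K\sum_{i=(p-1)K+1}^{pK}h_i\Big).\tag{3}$$

**Lemma 2.** *We have $|a_t^\top x|\le1/4$ on $\mathcal X$. If $x_t\in\mathcal X$, then $f_t(x_t)-f_t(u)\ge\frac38\beta\delta$.*

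Only a fraction $O(1/K^2)$ of $\|a_t\|^2$ lies outside the span of the labels. This span is the same in every round, so the gradients are close to having rank $4K$. Two choices of the parameters give the main theorem. Lemma 2 and the theorem are proved in Appendices B.2 and B.3.

**Theorem 1.** *For every $m$-projection learner, the following instances exist, with squared losses and in dimension $O(mT)$.*

*(a) There is an instance in $\mathcal C(r,\tau,G)$ with*
$$\mathrm{Reg}_T\ge\frac1{60}\min\Big\{T,\;\tau\sqrt{n/m}\Big\}.$$
*This holds even if the learner may spend its $mT$ calls at any time.*

*(b) If $r\ge64$, $m\le r$, $T\ge r^2$ and $G\ge r^{3/2}$, there is an instance in $\mathcal C(r,0,G)$ with*
$$\mathrm{Reg}_T\ge\frac{r^2}{5000\,m}.$$

The following parameters give $n=r$, so Proposition 1 and part (a) yield a polynomial separation.

**Corollary 1.** *Let $G=1/2$, $\tau=r$ and $T=4r^4$. On $\mathcal C(r,\tau,G)$, ONS has regret $O(T^{1/4}\log T)$. Every $m$-projection learner has worst-case regret $\Omega(T^{3/8}/\sqrt m)$.*

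**Remark 1.** The runtime of LightONS.Sketch includes $T$ Euclidean projections. By Corollary 1, any deterministic method that uses this oracle and satisfies Proposition 2 for the true gradients needs $\tilde\Omega(d'T)$ of them in the worst case. Membership and separation queries do not help, since one projection answers either.

## 4 A Matching Algorithm

The upper bound combines known tools. A projection in an identity-plus-low-rank metric reduces to a low-dimensional dual problem (see Becker et al., 2019). Appendix C.1 proves the version we need.

**Lemma 3.** *Let $A=I+UU^\top$ with $U\in\mathbb R^{d\times2r}$ and $\|A\|\le\kappa$. Let $\|y\|\le Y$, where $Y\ge1$, and let $\zeta\in(0,1)$. A point of $\mathcal X$ within distance $\zeta$ of $\Pi^A_{\mathcal X}[y]$ can be found deterministically with $O(\min\{r,\sqrt\kappa\}\log(2\kappa Y/\zeta))$ calls to $\Pi_{\mathcal X}$.*

We spread these calls over a block of rounds, as is common in projection-free learning (e.g., Garber and Kretzu, 2023). We use the sketched update of Luo et al. to control the rank, and we cap its eigenvalues to control $\kappa$.

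> **Algorithm 1: blocked and sketched ONS**
>
> **Input:** block length $B$.
>
> Set $S=\lceil T/B\rceil$, $\epsilon=\tau/\sqrt B$, $\Lambda=G^2S/\epsilon$, $\zeta=1/(4S(\epsilon+2\Lambda))$, $\Sigma_0=0$ and $z_1=0$. For $s=1,\dots,S$:
>
> 1. Play $z_s$ throughout block $s$. Let $g_s$ be the sum of the observed gradients divided by $B$.
> 2. Set $\hat\Sigma_s=\Sigma_{s-1}+g_sg_s^\top$ and $A_s=\epsilon I+\hat\Sigma_s$.
> 3. Use Lemma 3 to find $z_{s+1}\in\mathcal X$ within distance $\zeta$ of $\Pi_{\mathcal X}^{A_s}[z_s-2A_s^{-1}g_s]$.
> 4. Let $\rho_s=\lambda_{2r}(\hat\Sigma_s)$, or $0$ if $d<2r$. Form $\Sigma_s$ by replacing each eigenvalue $\lambda$ of $\hat\Sigma_s$ with $\min\{[\lambda-\rho_s]_+,\Lambda\}$.

**Theorem 2.** *For some $B=O(1+(n/m)\log(4GT))$, there is an $m$-projection learner whose regret on $\mathcal C(r,\tau,G)$ is*
$$O\big(rB\log(4GT)+\tau\sqrt B\big).$$

The learner is Algorithm 1, except in a trivial range of parameters. The proof is in Appendix C.2. Let $\mathsf R_m$ be the smallest worst-case regret of an $m$-projection learner on $\mathcal C(r,\tau,G)$. Theorems 1 and 2 determine it in two ranges.

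**Corollary 2.**

*(a) If $G=1/2$, $m\le n$ and $\tau\ge r\sqrt{n/m}$, then $\mathsf R_m=\tilde\Theta(\tau\sqrt{n/m})$.*

*(b) If $r\ge64$, $m\le r$, $G\ge r^{3/2}$ and $T\ge\max\{r^2,\tau^2\}$, then*
$$\mathsf R_m=\tilde\Theta\big(r^2/m+\tau\sqrt{r/m}\big).$$

To check this, note that $\tau\sqrt n\le T$ in both ranges, and that $n=r$ in the second.

**Remark 2.** Suppose that $G=1/2$ and each gradient is within distance $\sigma\le1/2$ of a fixed $r$-dimensional subspace, so that $\tau=\sigma\sqrt T$. For large $T$, ONS has regret $O(\sigma\sqrt T)$. The best possible regret with one Euclidean projection per round is $\tilde\Theta(\min\{\sigma\sqrt r,\sqrt\sigma\}\sqrt T)$.

## 5 LightONS on Rank-One Losses

Since $\mathcal C(1,0,1/2)\subseteq\mathcal C(8,1,1/2)$, Theorem 2 gives regret $O(\log^2T)$ on rank-one losses with $m=1$. LightONS can be exponentially worse.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge T\ge4$ and $\epsilon\ge1$. Consider LightONS as in (2), or LightONS.Sketch with any $d'\ge2$. Some instance in $\mathcal C(1,0,1/2)$, with squared losses and in dimension $d$, forces $\mathrm{Reg}_T\ge c\sqrt T$.*

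In the example, all true gradients are vertical. Every second round, $y_t$ lies just outside a new, slightly tilted facet of the domain. The correction in (2) then turns the gradient toward a new horizontal direction, and the resulting step leads to the next facet. The preconditioner never accumulates weight in these directions. Appendix D gives the proof.

## 6 Conclusion

One Euclidean projection per round preserves the $O(d\log T)$ guarantee of ONS. Preserving its dimension-free guarantee takes $\tilde\Theta(r)$ projections per round for deterministic learners, and Corollary 2 gives the trade-off for smaller budgets.

Two questions remain open. First, our domain is built by simulating the learner, so Theorem 1 does not cover randomized learners on a domain fixed in advance. Second, we prove that the term $r^2/m$ is necessary only for polynomially large $G$. For constant $G$ and $\tau<r\sqrt{n/m}$, our bounds do not match.

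## Appendix A. A Technical Lemma

**Lemma 4.** *Let $\phi(x)=a^\top x+b$ satisfy $|\phi|\le1/4$ on $\mathcal X$, and let $f=\frac14(1+\phi)^2$. Then $f$ is $1$-exp-concave on $\mathcal X$. Moreover, for all $x,u\in\mathcal X$:*

- *$\nabla f(x)$ is $a$ times a number in $[3/8,5/8]$;*
- *$|\nabla f(x)^\top(x-u)|\le1$;*
- *if $a^\top(x-u)\ge0$, then $f(x)-f(u)\ge\frac38a^\top(x-u)$.*

*Proof.* We have $\nabla f=\frac12(1+\phi)a$, which gives the first two items. Exp-concavity follows from $\nabla^2f=\frac12aa^\top\succeq\nabla f\nabla f^\top$. The last item follows from $f(x)-f(u)=\frac14(2+\phi(x)+\phi(u))\,a^\top(x-u)$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

We have $\mathcal X_j\subseteq\mathcal X$, and projections are unique. So it suffices to show that $\|x-y_j\|\ge\mathrm{dist}(y_j,\mathcal X_j)$ for every convex combination $x=\sum_{i=0}^{N+1}p_iv_i$.

Let $s=\sum_{i\ge j}p_i$ and $b=\sum_{i>j}p_i$. If $s=0$, then $x\in\mathcal X_j$ and we are done. Otherwise, the component of $\sum_{i\ge j}p_iv_i$ in the span of the labels is $\delta s\pi$ for a probability vector $\pi$. The $\ell_j$-th entry of $s\pi$ is at least $p_j=s-b$.

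Draw $\ell\sim\pi$ and set
$$X=\sum_{i<j}p_iv_i+s\,v_j^\ell\in\mathcal X_j^\ell.$$
By the choice of $\ell_j$, every outcome satisfies $\|X-y_j\|\ge\mathrm{dist}(y_j,\mathcal X_j)$. The variance of $X$ is
$$\mathbb E\|X-\mathbb EX\|^2=\delta^2\big(s^2-\|s\pi\|^2\big)\le\delta^2\big(s^2-(s-b)^2\big)=\delta^2(2sb-b^2).$$

The points $x$ and $\mathbb EX$ differ only along $h_j,\dots,h_N$, and $y_j$ is orthogonal to all these vectors. Along $h_j$, the coordinate of $x$ is $\delta(s+b)$ and that of $\mathbb EX$ is $\delta s$. Along $h_{j+1},\dots,h_N$, the coordinates of $\mathbb EX$ vanish. Hence
$$\|x-y_j\|^2-\|\mathbb EX-y_j\|^2\ge\delta^2(2sb+b^2).$$
Combining the last two displays gives $\|x-y_j\|^2\ge\mathbb E\|X-y_j\|^2\ge\mathrm{dist}(y_j,\mathcal X_j)^2$. ∎

### B.2 Proof of Lemma 2

Let $q$ be the average of the vectors $h_i$ in (3), so that $a_t=\beta(s_t-q)$. Every $v_i$ satisfies $|s_t^\top v_i|\le\delta$ and $0\le q^\top v_i\le2\delta$. Thus $|a_t^\top x|\le3\beta\delta\le1/4$ on $\mathcal X$.

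The entries of $s_t$ sum to zero, so $a_t^\top u=-2\beta\delta$. The vertices $v_0,\dots,v_j$ fall into two cases.

- A recent vertex has $s_t^\top v_i=\delta$, so $a_t^\top v_i\ge-\beta\delta$.
- A vertex with $i\le(p-1)K$ has $q^\top v_i=0$, so again $a_t^\top v_i\ge-\beta\delta$.

If $x_t\in\mathcal X$, Lemma 1 gives $x_t=\Pi_{\mathcal X}[x_t]\in\mathcal X_j$. Therefore $a_t^\top(x_t-u)\ge\beta\delta$, and Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 1

Run the construction for $T_0\le T$ rounds, with $N=K+(m+1)T_0$. Then make dummy queries until $N$ queries have been answered, which fixes $\mathcal X$. In any remaining rounds, use zero losses and true projections onto $\mathcal X$.

By Lemma 1, the transcript is that of the learner on the fixed domain $\mathcal X$. Any partial transcript can be completed in the same way, and we check below that the resulting instance lies in the stated class. So the learner must respect its budget and play in $\mathcal X$ throughout.

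Lemmas 2 and 4 give
$$\mathrm{Reg}_T\ge\tfrac38\beta\delta T_0,\qquad\|\nabla f_t(x)\|\le\tfrac58\beta\sqrt{4K+1/K}\le\tfrac58\beta\sqrt{5K}.$$
They also give all of Assumption 2 except the bound $G$. It remains to check that bound and Assumption 3.

**Part (a).** Take
$$T_0=T,\qquad K=\lceil n/8\rceil,\qquad\beta=\min\Big\{\frac\tau2\sqrt{K/T},\;\frac1{12\delta}\Big\}.$$
Since $1\le n\le r$ and $8\le r\le T$, we have $K\le n$, $4K\le r$ and $N\le3mT$.

The gradient norms are at most $\tau K/\sqrt T\le G$. Let $V$ be the span of the labels. Then $\|Pa_t\|^2=\beta^2/K\le\tau^2/T$, so Assumption 3 holds. Finally,
$$\frac38\beta\delta T=\min\Big\{\frac{3\tau}{16}\sqrt{\frac{KT}{5N}},\;\frac T{32}\Big\}\ge\min\Big\{\frac{3\tau}{16}\sqrt{\frac n{120m}},\;\frac T{32}\Big\}\ge\frac1{60}\min\Big\{\tau\sqrt{\frac nm},\;T\Big\}.$$
This argument uses only the total number of calls.

**Part (b).** Take
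$$K=\lfloor r/8\rfloor,\qquad T_0=\Big\lfloor\frac{Kr}{8m}\Big\rfloor,\qquad\beta=\frac1{12\delta}.$$
Then $K\ge\max\{8,r/9\}$, $Kr/(16m)\le T_0\le T$ and $N\le Kr/2$.

Every $a_t$ lies in the span of the $4K\le r/2$ labels and of at most $N/K\le r/2$ block averages of the $h_i$. So Assumption 3 holds with $\tau=0$. The gradient norms are at most $\sqrt{NK}\le r^{3/2}\le G$. The regret is at least $T_0/32\ge r^2/(4608m)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3

For $p\in\mathbb R^{2r}$, define
$$F(p)=\tfrac12\|p\|^2-\min_{x\in\mathcal X}\Big\{\tfrac12\|x-y\|^2+p^\top U^\top(x-y)\Big\}.$$
The inner minimizer is $x(p)=\Pi_{\mathcal X}[y-Up]$, and $\nabla F(p)=p-U^\top(x(p)-y)$. One call therefore evaluates both $F$ and $\nabla F$. The function $F$ is $1$-strongly convex and $\kappa$-smooth.

Its minimizer satisfies $p^*=U^\top(x(p^*)-y)$, so $\|p^*\|\le2\sqrt\kappa Y$. The optimality condition for $x(p^*)$ then reads
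$$(x(p^*)-y)^\top A\,(v-x(p^*))\ge0\quad\text{for all }v\in\mathcal X.$$
Thus $x(p^*)=\Pi^A_{\mathcal X}[y]$. Since $\|x(p)-x(p^*)\|\le\sqrt\kappa\|p-p^*\|$, it suffices to minimize $F$ to accuracy $\varepsilon=\zeta^2/(2\kappa)$.

We use two standard results (Bubeck, 2015, Theorems 2.1 and 3.18).

- On a convex body in $\mathbb R^{2r}$ where $F$ varies by at most $\Delta$, the center-of-gravity method reaches accuracy $\varepsilon$ in $O(r\log(2\Delta/\varepsilon))$ evaluations. On the ball of radius $2\sqrt\kappa Y$ we may take $\Delta=8\kappa^2Y^2$.
- Accelerated gradient descent started at $0$ reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(2+\kappa\|p^*\|^2/\varepsilon))$ evaluations.

Running the cheaper method proves the lemma. ∎

### C.2 Proof of Theorem 2

Let $L=\lceil Cn\log(4GT)\rceil$ for a large absolute constant $C$, and let $B=\lceil L/m\rceil$. By (1), always playing $0$ has regret at most $T$. This proves the theorem if $B>T$ or $\tau\sqrt B>T$. Otherwise we run Algorithm 1, and we have $S\le2T/B$ and $T^{-1/2}\le\epsilon\le S$.

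**Budget.** Since $\|g_s\|^2\le G^2\le\Lambda$, we have $\|A_s\|\le\epsilon+2\Lambda$. Also $\Lambda/\epsilon\le2G^2T/\tau^2$, and $\hat\Sigma_s$ has rank at most $2r$. So Lemma 3 applies to $A_s/\epsilon$ with $\kappa=5G^2T/\tau^2$ and $Y=1+2G\sqrt T$. As $1/\zeta$ is polynomially bounded in $4GT$, each block ends with at most $L\le mB$ calls.

**Regret decomposition.** Fix $u\in\mathcal X$, and write $b_s=g_s^\top(z_s-u)$ and $H_s=\epsilon I+\Sigma_s$. Pad the last block with zero losses. By (1) and Jensen's inequality, the regret in block $s$ is at most $B(b_s-b_s^2/4)$.

An exact Mahalanobis projection does not increase the $A_s$-distance to $u$. The approximation adds at most $4\zeta\|A_s\|\le1/S$ to the squared distance. Hence
$$\|z_{s+1}-u\|_{A_s}^2\le\|z_s-u\|_{A_s}^2-4b_s+4\|g_s\|_{A_s^{-1}}^2+1/S.$$
We have $H_s\preceq A_s=H_{s-1}+g_sg_s^\top$, so the sum over $s$ telescopes to
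$$\mathrm{Reg}_T\le B\Big(\sum_s\|g_s\|^2_{A_s^{-1}}+\frac{\epsilon+1}4\Big).\tag{4}$$

**Potential.** Let $c_s$ be the trace removed by the cap in step 4. Concavity of $\log\det$ gives
$$\|g_s\|_{A_s^{-1}}^2\le\log\frac{\det A_s}{\det H_{s-1}},\qquad\log\frac{\det A_s}{\det H_s}\le\frac{2r\rho_s}\epsilon+\frac{c_s}\Lambda.$$
The matrices removed in step 4 are positive semidefinite, and their sum is at most $\sum_sg_sg_s^\top$. In particular, $\sum_sc_s\le G^2S=\epsilon\Lambda$.

When $\rho_s>0$, the shrinkage removes $\rho_sE_s$, where $E_s$ is an orthogonal projector of rank $2r$. Since $\dim V\le r$, we have $\mathrm{tr}(PE_s)\ge r$. Therefore
$$r\sum_s\rho_s\le\sum_s\|Pg_s\|^2\le\tau^2/B=\epsilon^2.$$
It follows that $\sum_s\|g_s\|^2_{A_s^{-1}}\le2r\log(1+\Lambda/\epsilon)+3\epsilon$. Substituting this into (4) and using $B\epsilon=\tau\sqrt B$ proves the theorem. ∎

## Appendix D. Proof for Section 5

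We prove Theorem 3. Index the basis as $e_0,e_1,\dots$. For a vector $p$, call $z(p)=e_0^\top p$ its *height* and $\bar p=p-z(p)e_0$ its *horizontal part*.

### D.1 Large Preconditioner Coefficient

Suppose that $\epsilon\ge\sqrt T$. Take $\mathcal X=\mathcal B$ and $f_t(x)=\frac14\big(1+z(x)/(4\sqrt T)\big)^2$. Each step of (2) has length at most $5/(16T)$, so $\|x_t\|\le1/2$ throughout. By Lemma 4, the regret against $-e_0$ is at least $3\sqrt T/64$.

### D.2 Small Preconditioner Coefficient

Suppose that $1\le\epsilon<\sqrt T$, and set
$$\theta=\frac1{100},\qquad\beta=\frac{10^{-8}}{\sqrt T},\qquad\sigma=\sqrt{\beta\epsilon}\le10^{-4},\qquad\eta=\frac{2\sigma}\epsilon,\qquad J=\Big\lfloor\frac{T-1}2\Big\rfloor.$$
Write $\nabla_t=\sigma b_t$, $y_t=\eta p_t$ and $A_t=\epsilon(I+M_t)$. For both algorithms, (2) becomes
$$p_{t+1}=p_t-(I+M_t)^{-1}b_t,\qquad M_t=\hat M_t-E_t\succeq0,\qquad\hat M_t=M_{t-1}+\beta b_tb_t^\top,$$
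where $M_0=0$ and $0\preceq E_t\preceq\lambda_2(\hat M_t)I$.

Indeed, LightONS has $E_t=0$. When its buffer is full, the sketch replaces each eigenvalue $\lambda$ by $[\lambda-\lambda_{d'}(\hat M_t)]_+$, and otherwise it also has $E_t=0$. In both algorithms, $M_t$ depends only on $b_1,\dots,b_t$ and is continuous in $b_t\ne0$.

We first prescribe the vectors $b_t$, and then find a domain and losses that produce them.

**The trajectory.** Let $b_1=(\theta/8)e_0$. Then $p_2=-\xi e_0$ for some $\xi\in(0,\theta/8]$. Put $c_j=(e_j-e_1)/\sqrt2$. For $j=1,\dots,J$, define
$$w_j=\bar p_{2j}-c_{j+1},\qquad b_{2j}=w_j+\theta\|w_j\|^2e_0,\qquad b_{2j+1}=-\nu_je_0.$$
We claim that the numbers $\nu_j\in[\theta/2,2\theta]$ can be chosen so that
$$z(p_{2j})=-\xi,\qquad\|\bar p_{2j}-c_j\|\le5\beta\qquad(1\le j\le J+1).\tag{5}$$

This holds for $j=1$. Assume that it holds up to some $j\le J$. For $i\le j$, the vector $w_i$ is within $5\beta$ of $(e_i-e_{i+1})/\sqrt2$. So $\|w_i\|\in[0.99,1.01]$, and the matrix with columns $w_1,\dots,w_j$ has norm at most $\sqrt2+5\beta\sqrt T<\sqrt3$.

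Fix any trial value $\nu_j\in[\theta/2,2\theta]$ and any $t\le2j+1$. Since $M_t\preceq\hat M_t\preceq\beta\sum_{s\le t}b_sb_s^\top$, we obtain three bounds.

- The horizontal blocks of $M_t$ and $\hat M_t$ have norm at most $3\beta$.
- By interlacing, $\lambda_2(\hat M_t)\le3\beta$. Hence $\|M_t-M_{t-1}\|\le3\beta$.
- We have $e_0^\top M_te_0\le4\theta^2\beta T$. Since $M_t\succeq0$, the horizontal part of $M_te_0$ has norm at most $(12\theta^2\beta^2T)^{1/2}\le\theta/100$.

Let $H=I+M_{2j}$, $H'=I+M_{2j+1}$ and $q=e_0^\top H^{-1}e_0$. By block inversion and the third bound, the horizontal part of $H^{-1}e_0$ has norm at most $q\theta/100$. So round $2j$ lowers the height by
$$e_0^\top H^{-1}b_{2j}\in[0.9\,q\theta,\;1.1\,q\theta].$$
Round $2j+1$ raises it by $\nu_j\,e_0^\top H'^{-1}e_0$. This quantity is continuous in $\nu_j$, and by the second bound it is within a factor $1+3\beta$ of $\nu_jq$. The intermediate value theorem gives a $\nu_j\in[\theta/2,2\theta]$ for which the two changes cancel.

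With this choice, $\Delta=p_{2j+2}-p_{2j}$ is horizontal, has norm at most $1.1$, and satisfies
$$H\Delta=-b_{2j}+\nu_je_0+\nu_j(H-H')H'^{-1}e_0.$$
Taking horizontal parts gives $\|\Delta+w_j\|\le3.3\beta+6\theta\beta\le5\beta$. Since $\Delta+w_j=\bar p_{2j+2}-c_{j+1}$, this proves (5). It also follows that $\|p_t\|\le3$ for all $t\le2J+2$.

**The domain.** Let $n_j=\theta w_j-e_0$, and define
$$\mathcal P=\{p:\;n_j^\top(p-\bar p_{2j})\le0\text{ for all }j\le J\},\qquad\mathcal X=(\eta\mathcal P)\cap\mathcal B.$$
For $i\le J$ and $j\le J+1$ with $i\ne j$, (5) gives
$$w_i^\top(\bar p_{2j}-\bar p_{2i})\le\tfrac12(e_i-e_{i+1})^\top(e_j-e_i)+16\beta\le-0.4.\tag{6}$$
Hence $\mathcal P$ contains $0=\bar p_2$ and $p^*=\bar p_{2J+2}-0.4\,\theta e_0$. Our comparator is $u=\eta p^*\in\mathcal X$.

Since $\|\eta p_t\|\le3\eta<1$, no deferred projection is triggered. Since $0\in\mathcal P$, we have $\|\Pi_{\mathcal P}[p_t]\|\le3$, and so $x_t=\eta\,\Pi_{\mathcal P}[p_t]$.

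The point $p_{2j}$ violates constraint $j$ by $\xi$. Its projection onto that half-space is $p_{2j}-\xi n_j/\|n_j\|^2$. This point has height at least $-\xi\ge-\theta/8$, and its horizontal part is within $1.01\,\theta\xi$ of $\bar p_{2j}$. By (6) it satisfies all the other constraints, so it equals $\Pi_{\mathcal P}[p_{2j}]$.

**The losses.** For $t\le2J+1$, let $f_t(x)=\frac14\big(1+2\mu_t\,z(x-x_t)\big)^2$, where
$$\mu_1=\sigma\theta/8,\qquad\mu_{2j}=\sigma\|n_j\|^2/\theta,\qquad\mu_{2j+1}=-\sigma\nu_j.$$
If one round remains, give it zero loss. We have $|\mu_t|\le1/16$, so Lemma 4 places this instance in $\mathcal C(1,0,1/2)$.

The gradient at $x_t$ is $\mu_te_0$. We check that (2) turns it into $\sigma b_t$.

- In round $1$, we have $y_1=x_1$, so there is no correction.
- In round $2j$, the vector $y_t-x_t$ is a positive multiple of $n_j$. Thus $\nabla_t=\mu_te_0+\mu_tn_j/\|n_j\|^2=\sigma b_{2j}$.
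- In round $2j+1$, we have $z(y_t-x_t)\le0$, because $\mathcal P$ is closed under upward translation. As $\mu_t<0$, there is no correction.

By induction, the algorithm follows the prescribed trajectory.

**The regret.** Round $t$ contributes $a_t-a_t^2$, where $a_t=\mu_t\,z(x_t-u)\in[-1/8,1/8]$. We have $a_1\ge0$, and
$$a_{2j}\ge\frac\sigma\theta\cdot\eta\Big(0.4\,\theta-\frac\theta8\Big)\ge\frac{\sigma\eta}4,\qquad a_{2j+1}\ge-2\theta\sigma\cdot4\eta=-0.08\,\sigma\eta.$$
Each pair of rounds therefore contributes at least $\big(\frac78\cdot\frac14-\frac98\cdot0.08\big)\sigma\eta\ge\sigma\eta/8=\beta/4$. The total regret is at least $J\beta/4=\Omega(\sqrt T)$. ∎
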